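# Fast convergence rates for classification need more memory than the network

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse deep neural network (DNN) classifiers converge faster than $n^{-1/2}$ when the decision boundary is smooth and the noise is low. We show that an online algorithm whose memory is comparable to the size of the network cannot achieve these rates. Suppose that the boundary in $[0,1]^d$ is piecewise $\alpha$-smooth with $\alpha\ge1$, and that the label noise and the input density are bounded. We prove that the minimax excess risk of learners that read $n$ observations once and keep $s$ bits is
$$n^{-\frac1{1+\rho}}+s^{-\frac1\rho}+(ns)^{-\frac1{2+\rho}}+(ns^d)^{-\frac1{d+1}},\qquad \rho=\frac{d-1}{\alpha},$$
up to a factor $n^{o(1)}$. For $\rho<1$, the optimal rate therefore requires about $n^{1/(1+\rho)}$ bits during training, although about $n^{\rho/(1+\rho)}$ weights suffice for the final network. We also prove a lower bound that holds under the margin condition and for many epochs.

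Keywords: Classification, Deep neural network, Memory, Minimax lower bound, Online learning

## 1 Introduction

A common explanation of the success of deep learning is that a DNN can represent a complicated function with few parameters. For classification, Kim, Ohn and Kim (2018) proved that minimizing the empirical hinge risk over sparse ReLU networks gives fast convergence rates when the decision boundary is smooth, and faster ones under a margin condition. The smoother the boundary, the smaller the network and the better the rate.

The statistical side of this result has been studied further. Hu et al. (2022) and Meyer (2022) obtained the rates of Mammen and Tsybakov (1999) with DNNs under two-sided noise conditions, and García and Petersen (2025) proved lower bounds under the margin condition. In all of these works, the estimator has unrestricted access to the sample. In their closing section, Kim, Ohn and Kim ask for an online algorithm that selects the architecture, and for a way of learning under the sparsity constraint that supports their theory. It is natural to hope that their rates survive when one keeps only a sparse network and updates it as data arrive.

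In this paper, we determine how far such an improvement can go. In nonparametric regression the corresponding hope is justified, because one pass achieves the minimax rate with essentially the memory needed to store the estimator (Zhang and Simon, 2022; Quan and Lin, 2022). We prove that it fails for smooth boundaries whenever the rate of Kim, Ohn and Kim is polynomially faster than $n^{-1/2}$. Under bounded noise, we find the optimal exponent for every memory budget. For very smooth boundaries, an optimal online learner needs almost as many bits as there are observations.

Lower bounds relating memory to sample size are known for parity learning and its relatives (Raz, 2017; Garg et al., 2021; Lyu et al., 2023), and for several high-dimensional problems (Brown et al., 2022; Garg et al., 2026; arXiv:2612.42591). Finite classes with a constant rate of label corruption are treated in arXiv:2612.50783. The closest problem to ours is that of finding one frequent item, called a needle, in a random stream (Andoni et al., 2008; Lovett and Zhang, 2023). Its trade-off corresponds to an excess risk of $(ns)^{-1/2}$. Our bounds are polynomially larger, and they depend on the smoothness and the dimension. We know of no earlier sharp trade-off for smooth decision boundaries.

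Several known ideas enter the proofs. One lower bound combines priors with matching moments (Lepski et al., 1999) with a direct-sum argument for the Hellinger distance (Jayram, 2009; Braverman et al., 2016; Garg et al., 2026). The additional difficulty is that the null hypothesis itself has a nuisance parameter shared by all observations. The other lower bound builds on the truncation and progress function of Raz (2017), and hides a direction by means of vanishing moments, as in Diakonikolas et al. (2017). Its main new step accounts separately for the few observations that have a large effect on the likelihood, which yields the power $s^d$. The upper bound applies the halving algorithm (Littlestone, 1988) from coarse to fine scales.

Section 2 defines the model and the learners. Section 3 gives the online rate and its consequences for sparse DNNs. Section 4 treats many epochs and the margin condition, and Section 5 discusses what remains open. The theorems are proved in the Appendix.

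### 1.1 Notations

We set $m=d-1$ and $\rho=m/\alpha$. The vector $\mathbf x_{-j}$ is $\mathbf x$ without its $j$-th coordinate. The relation $a\lesssim b$, or $a=O(b)$, means that $a\le cb$ for all large $n$. Constants may depend on the parameters of the model and on an exponent $\delta>0$, but never on $n$, the memory $s$ or the number of passes $p$. The symbol $\tilde O$ also hides a power of $\log n$. We write TV for the total variation distance, KL for the Kullback–Leibler divergence, and $H^2(P,Q)=\frac12\sum_v(\sqrt{P(v)}-\sqrt{Q(v)})^2$.

## 2 Estimation of the classifier with limited memory

The observations $z_t=(\mathbf x_t,y_t)$, $t=1,\dots,n$, are independent copies of $(\mathbf X,Y)\in[0,1]^d\times\{-1,1\}$, where $d\ge2$. Let $P_X$ be the law of $\mathbf X$ and let $\eta(\mathbf x)=\Pr(Y=1\mid\mathbf X=\mathbf x)$.

### 2.1 The true model

We use the class of Kim, Ohn and Kim (2018). The Hölder norm of $g:[0,1]^m\to\mathbb R$ is the sum of two terms: the largest supremum norm of a derivative of order at most $\lceil\alpha\rceil-1$, and the largest Hölder constant, with exponent $\alpha-\lceil\alpha\rceil+1$, of a derivative of exactly that order. A *piece* is an intersection of $K$ sets $\{x_j\ge g(\mathbf x_{-j})\}$, each with its own $j$ and its own $g$ of norm at most $r$. The class $\mathcal C^{\alpha,r,K,T}$ consists of the classifiers that equal $1$ on a disjoint union of $T$ pieces and $-1$ elsewhere.

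Fix $\alpha\ge1$, $r\ge10$, $K\ge2$, $T\ge1$, $0<c_0\le1/3$ and $c_1\ge8^d$. Let $\mathcal P$ be the set of distributions satisfying the following conditions.

- **(B)** For some $C^*\in\mathcal C^{\alpha,r,K,T}$, we have $C^*(\mathbf X)(2\eta(\mathbf X)-1)\ge c_0$ almost surely.
- **(D)** $P_X$ has a density bounded by $c_1$.

Condition (B) says that $C^*$ is a Bayes classifier and that the noise is bounded. It implies the Tsybakov noise condition for every exponent $q\in[0,\infty]$, so our lower bounds apply to every $q$. The excess risk $\mathcal E(C,C^*)=\Pr(C(\mathbf X)\ne Y)-\Pr(C^*(\mathbf X)\ne Y)$ satisfies
$$c_0P_X(C\ne C^*)\le\mathcal E(C,C^*)\le P_X(C\ne C^*).$$
Constraints may be repeated and pieces may be empty. Hence it suffices to prove the lower bounds for $K=2$ and $T=1$.

### 2.2 Learning with $s$ bits

A *$p$-pass learner with $s$ bits* reads $z_1,\dots,z_n$ in this order $p$ times and maintains a state in $\{0,1\}^s$. Each new state is an arbitrary measurable function of the old state, the current observation, the pass, the time, and a random seed independent of the data. The classifier $\hat C$ is any function of the final state and the seed. Neither the computation within an update nor the seed counts toward the memory. Define
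$$\mathcal M_p(n,s;\mathcal P)=\inf_{\hat C}\sup_{P\in\mathcal P}\mathrm E\big[\mathcal E(\hat C,C^*)\big],$$
where the infimum is over these learners. We call a learner *online* if $p=1$.

This definition covers gradient methods with any loss, momentum, accumulated mini-batch gradients, and rules that prune, regrow or change the architecture. The only requirement is that everything carried from one observation to the next fits in $s$ bits.

## 3 Convergence rates of online classifiers

### 3.1 Smooth boundary

Let
$$\mathcal R(n,s)=n^{-\frac1{1+\rho}}+s^{-\frac1\rho}+(ns)^{-\frac1{2+\rho}}+(ns^d)^{-\frac1{d+1}}.\tag{3.1}$$
The next two theorems identify (3.1) as the minimax rate of online learning.

**Theorem 1.** *For every $\delta>0$, uniformly in $s\ge1$,*
$$\mathcal M_1(n,s;\mathcal P)\gtrsim n^{-\delta}\,\mathcal R(n,s).$$

**Theorem 2.** *There is a constant $c$ such that, uniformly in $s\ge1$,*
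$$\mathcal M_1(n,s;\mathcal P)\lesssim(\log n)^c\,\mathcal R(n,s).$$

The first term of (3.1) is the rate with unlimited memory, and the second is the cost of storing the answer. The other two terms are the cost of finding the boundary.

To interpret them, think of a positive sheet of thickness $\epsilon$ hidden among noisy negative inputs. To detect it in a small cube of side $h$, one can store about $h/\epsilon$ observations from that cube. Smaller cubes need less memory, but they fill slowly and rarely meet the sheet. The fourth term arises from the largest cube that the memory allows. Beyond $h=\epsilon^{1/\alpha}$, one polynomial no longer describes the sheet, and extra memory only allows more cubes to be searched at once. This gives the third term.

### 3.2 Remarks regarding sparse DNNs

For the noise exponent $q$ and a bounded input density, Theorem 1 of Kim, Ohn and Kim (2018) gives the rate $n^{-\kappa+o(1)}$, where
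$$\kappa=\Big(1+\rho+\frac1{q+1}\Big)^{-1}.$$
Their network has $S_n=n^{\rho\kappa+o(1)}$ nonzero parameters.

**Corollary 1.**

*(a) An online learner with $S_nn^{o(1)}$ bits has worst-case excess risk at least $n^{-(1+\rho\kappa)/(2+\rho)-o(1)}$ over $\mathcal P$. This is polynomially larger than $n^{-\kappa}$ whenever $\kappa>1/2$.*

*(b) The least memory with which an online learner achieves the rate $n^{-1/(1+\rho)+o(1)}$ over $\mathcal P$ is $n^{\max\{1,\rho\}/(1+\rho)+o(1)}$ bits.*

*Proof.* Part (a) follows from the third term of (3.1). For (b), let $\epsilon=n^{-1/(1+\rho)}$. The second term is at most $\epsilon$ exactly when $s\ge\epsilon^{-\rho}$, and the third exactly when $s\ge\epsilon^{-1}$. The latter condition also makes the fourth term at most $\epsilon$. ∎

Thus, under bounded noise, memory of the size of the network suffices if and only if $\alpha\le d-1$. Above this threshold, more smoothness shrinks the network but increases the memory needed to achieve its rate.

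For example, let $d=2$, $\alpha=3$ and $q=\infty$, and ignore factors $n^{o(1)}$. A network with $n^{1/4}$ weights achieves the rate $n^{-3/4}$. The best online rate with $n^{1/4}$ bits is $n^{-1/2}$, and recovering the rate $n^{-3/4}$ takes $n^{3/4}$ bits.

## 4 Use of many epochs

One might hope to remove the obstruction by reading the data repeatedly, or by assuming that few inputs lie near the decision boundary $D^*$ of $C^*$. For $1\le\gamma<\infty$, let $\mathcal P_\gamma$ consist of the members of $\mathcal P$ that satisfy the following margin condition.

- **(M)** $P_X(\operatorname{dist}(\mathbf X,D^*)\le t)\le5(2t)^\gamma$ for all $0<t\le1/8$.

**Theorem 3.** *For every $\delta>0$, uniformly in $s\ge1$ and $1\le p\le n$,*
$$\mathcal M_p(n,s;\mathcal P_\gamma)\gtrsim n^{-\delta}\big(p^{d+1}ns^d\big)^{-\frac{\gamma}{\gamma+d}}.$$
*The bound holds even if the positive class is known to be the region between two parallel hyperplanes.*

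Under (M), Theorem 3 of Kim, Ohn and Kim (2018) replaces $\rho$ by $\rho/\gamma$ in both $\kappa$ and $S_n$. As $\alpha\to\infty$, its exponent tends to $(q+1)/(q+2)$, which is free of $d$. With $S_nn^{o(1)}$ bits and $n^{o(1)}$ epochs, the limiting exponent is at most $\gamma/(\gamma+d)$. For a fixed margin exponent, therefore, no amount of smoothness removes the curse of dimensionality from such training.

## 5 Concluding Remarks

The number of parameters needed to represent a good classifier can be much smaller than the memory needed to find it. In the regime of fast rates, an online method that stores only a network must use polynomially more bits during training than the final network requires.

Some questions remain. Theorem 2 assumes bounded noise and $\alpha\ge1$, and its algorithm is not a gradient method. We do not claim that the lower bounds are sharp for finite $q$, for $\gamma>1$, or for polynomially many passes. Theorem 3 uses the same order in every epoch and does not cover reshuffling.

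## A Appendix

In each lower bound, we average over a prior on the distribution. We may therefore fix the seed and assume that the learner is deterministic. We also take $0<\delta\le1/4$. Losing a constant multiple of $\delta$ in the exponent is harmless, since $\delta$ is arbitrary.

### A.1 Two information inequalities

**Lemma 1** (Lemma 5 of Birgé and Massart, 1998). *If $P\le bQ$, then $\mathrm{KL}(P\|Q)\le(4+2\log b)H^2(P,Q)$.*

The next lemma combines the Dobrushin bound on the contraction of KL with its tensorization over product measures. Both are in Section III of Raginsky (2016).

**Lemma 2.** *Let $(A_c,B_c)$, $c=1,\dots,M$, be independent pairs taking finitely many values. Suppose that, for each $c$, any two conditional laws of $B_c$ given $A_c$ are within $\varpi$ in total variation. Put $A=(A_c)$ and $B=(B_c)$. If $F=F(A)\ge0$ has mean one and $\bar F=\mathrm E[F\mid B]$, then*
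$$\mathrm E[\bar F\log\bar F]\le\varpi\,\mathrm E[F\log F].$$

Applying this to $1+t(F-\mathrm EF)$ and letting $t\to0$ gives, for every real function $F$ of $A$,
$$\mathrm E\operatorname{Var}(F\mid B)\ge(1-\varpi)\operatorname{Var}F.\tag{A.1}$$

### A.2 A layered family of distributions

Let $N$ be a large integer and $\xi=1/(2N)$. Divide $[1/2,1]^m$ into $M$ equal cubes, indexed by $c$. The *core* of a cube is the concentric cube of half its side. Let $\varphi_c$ be a rescaled copy of a fixed smooth bump that takes values in $[0,1]$, is supported inside cube $c$, and equals one on its core.

Every sum $\xi\sum_{c\in S}\varphi_c$ has Hölder norm $O(\xi M^{\alpha/m})$. We choose $M\asymp N^\rho$ so that this norm is at most one.

For $0\le j<N$, *layer* $j$ consists of the $M$ *cells*
$$E_{jc}=\big\{\mathbf x:\ \mathbf x_{-1}\text{ is in the core of cube }c,\ \ (j+\tfrac13)\xi\le x_d-x_1\le(j+\tfrac23)\xi\big\}.$$
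Let $P_X$ be uniform on the union of all cells. Its density is $6\cdot4^m\le c_1$, and each cell has probability $1/(NM)$. The piece
$$\{x_d\ge x_1+j\xi\}\cap\Big\{x_1\ge x_d-j\xi-\xi\sum_{c\in S}\varphi_c(\mathbf x_{-1})\Big\}$$
contains the cells $E_{jc}$ with $c\in S$ and misses all other cells.

We therefore obtain a member of $\mathcal P$ whenever $\eta$ is constant on cells, $|2\eta-1|\ge1/2$, and all cells with $\eta>1/2$ lie in one layer.

### A.3 Proof of Theorem 1

The fourth term of (3.1) is the case $p=\gamma=1$ of Theorem 3, which is proved in Section A.5. We treat the other terms here.

**The first two terms.** Label the cells of layer $0$, without noise, by independent fair signs. Label all other cells $-1$. The mutual information between the signs and the final state is at most $\min\{s,n/N\}$ bits.

Let $N$ be a large constant multiple of $\min\{s^{1/\rho},n^{1/(1+\rho)}\}$, so that this information is at most $M/2$. By Fano's inequality for each sign and concavity of the binary entropy, the expected misclassified fraction of the layer is at least $1/10$. The risk is at least $1/(10N)$, as required.

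**The third term.** We may assume $s\le n^{1/(1+\rho)}$, since otherwise the first term is larger. Take $N=\lceil(sn^{1+3\delta})^{1/(2+\rho)}\rceil$. Cut the stream into $B=\lceil n/n_0\rceil$ blocks of length at most $n_0=\lfloor NMn^{-\delta}\rfloor$. Then
$$sB/N\lesssim n^{-3\delta/(2+\rho)}+n^{-2\delta}.\tag{A.2}$$

*Step 1: Two priors.* Let $k=\lceil5/\delta\rceil$ and $w=(\log n)^{-2}$. Let $\nu_0$ be uniform on the points $t_l=1/8+lw$, $0\le l\le k$. Lagrange interpolation gives numbers $\lambda_l$ with $|\lambda_l|\le w^{-k}$ such that $f(3/4)=\sum_l\lambda_lf(t_l)$ for every polynomial $f$ of degree at most $k$.

Put $\vartheta=w^k/(k+1)$. Let $\nu_1$ give mass $\vartheta$ to $3/4$ and mass $1/(k+1)-\vartheta\lambda_l$ to $t_l$. Then $\nu_1$ is a probability measure with the same first $k$ moments as $\nu_0$.

Let $\omega_j\in[0,1]^M$ list the values of $\eta$ on layer $j$. In the *null experiment*, all entries of $\omega=(\omega_j)$ are independent with law $\nu_0$. In the *planted experiment*, a uniformly chosen layer $J$ uses $\nu_1$ instead. All resulting distributions belong to $\mathcal P$.

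The probability that some cell receives more than $k$ observations in some block is at most $BNMn^{-\delta(k+1)}=o(1)$. Up to this error, we may generate the data as follows. For each block $i$ and layer $j$, draw an array $\mathbf Y_{ij}$ containing $k$ labels for each cell. Draw the inputs independently, and give each input the next unused label of its cell, or $-1$ if none remains.

Given $\omega$, the arrays are independent, and $\mathbf Y_{ij}$ has a law $\mu_{\omega_j}$. Because the moments match, the average of $\mu_{\omega_j}$ is the same law $\mu$ under $\nu_0^{\otimes M}$ and $\nu_1^{\otimes M}$.

*Step 2: A typical layer has little influence under the null.* Let $V_i$ be the state after block $i$. Fix $j$ and the parameters $\omega_{-j}$ of the other layers. Let $\Phi_i(v,\mathbf y)$ be the law of $V_i$ given $V_{i-1}=v$ and $\mathbf Y_{ij}=\mathbf y$. This law does not depend on $\omega_j$. Define
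$$u_i(v;\mathbf y,\mathbf y')=H^2\big(\Phi_i(v,\mathbf y),\Phi_i(v,\mathbf y')\big).$$
Let $e_i(v,\omega_j)$ and $e_i(v)$ be its means under $\mu_{\omega_j}^{\otimes2}$ and $\mu^{\otimes2}$. They equal
$$\sum_{v'}\operatorname{Var}\sqrt{\Phi_i(v,\mathbf Y)(v')}\tag{A.3}$$
with $\mathbf Y\sim\mu_{\omega_j}$ and $\mathbf Y\sim\mu$, respectively.

By (A.3) and $2H^2\le\mathrm{KL}$, we have $\mathrm E\,e_i(V_{i-1},\omega_j)\le I(V_i;\mathbf Y_{ij}\mid V_{i-1},\omega)$. The arrays of block $i$ are independent given $(V_{i-1},\omega)$, so these mutual informations sum over $j$ to at most $s$. In the null experiment, with an independent uniform $J$, it follows that
$$\mathrm E\sum_{i=1}^Be_i(V_{i-1},\omega_J)\le sB/N.\tag{A.4}$$

*Step 3: Comparison with a reference chain.* Keep $j$ and $\omega_{-j}$ fixed. The *reference chain* is obtained by drawing $\mathbf Y_{1j},\dots,\mathbf Y_{Bj}$ independently from $\mu$.

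Let $\varsigma$ be the first $i$ for which $\sum_{l\le i}e_l(V_{l-1})>w$, and let $\varsigma=B+1$ if there is none. Let $\bar\Pi$ and $\Pi_{\omega_j}$ be the laws of $(V_0,\dots,V_{\varsigma-1})$ in the reference chain and in the true chain given $\omega_j$. We claim that, under either prior on $\omega_j$,
$$\mathrm E_{\omega_j}\mathrm{TV}(\Pi_{\omega_j},\bar\Pi)\lesssim\sqrt{w\log n}+n^{-1}=o(1).\tag{A.5}$$

To see this, mix each true transition with the reference transition, giving the latter weight $n^{-2}$. This changes the law of the path by at most $Bn^{-2}\le1/n$. By Lemma 1 and joint convexity of $H^2$, the divergence of the reference transition at $v$ from the mixed transition has $\omega_j$-average $O(e_i(v)\log n)$. Here we use only that $\mu_{\omega_j}$ averages to $\mu$.

The event $\{i<\varsigma\}$ is determined before transition $i$, and $\sum_{i<\varsigma}e_i(V_{i-1})\le w$. The chain rule and Pinsker's inequality now give (A.5).

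*Step 4: The reference chain rarely stops.* Fix a path with $\varsigma\le B$. Draw $\omega_j\sim\nu_0^{\otimes M}$, and then draw $\mathbf Y,\mathbf Y'$ independently from $\mu_{\omega_j}$. Given the $2k$ labels of a cell, its parameter has posterior density $1+O(w)$ with respect to $\nu_0$. Hence Lemma 2 applies with $\varpi=O(w)$. Put
$$u=\sum_{i\le\varsigma}u_i(V_{i-1};\mathbf Y,\mathbf Y'),\qquad U=\mathrm E[u\mid\omega_j]=\sum_{i\le\varsigma}e_i(V_{i-1},\omega_j).$$
By (A.1), (A.3) and the definition of $\varsigma$, we have $\mathrm EU\ge w/2$. Since $0\le u\le n$, Lemma 2 with $F=u/\mathrm Eu$ gives
$$\mathrm E\Big[\frac U{\mathrm EU}\log\frac U{\mathrm EU}\Big]\lesssim w\log(2n/w)=o(1).$$
Pinsker's inequality shows that $U\ge w/4$ with probability $1-o(1)$, uniformly over such paths.

Consequently, $\bar\Pi(\varsigma\le B)$ is at most $o(1)$ plus the probability of $\{\varsigma\le B,\ U\ge w/4\}$ under $\bar\Pi\otimes\nu_0^{\otimes M}$. By (A.5), we may evaluate this event in the null experiment at a further cost of $o(1)$. Averaging over $(J,\omega_{-J})$ and using (A.4) and (A.2), we obtain
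$$\mathrm E\,\bar\Pi(\varsigma\le B)\le\frac{4sB}{Nw}+o(1)=o(1).$$

*Step 5: Conclusion.* On average over $(J,\omega_{-J})$, the $o(1)$ bound in (A.5) now holds for the final state $V_B$, under both priors. By the triangle inequality, the planted law of $(J,\omega_J,V_B)$ is within $o(1)$ of the law in which $V_B$ comes from an independent null experiment.

It therefore suffices to consider a fixed classifier $C$. Since $\vartheta M\to\infty$, the positive cells have mass at least $\vartheta/(2N)$ with probability $1-o(1)$. Suppose that this holds and that $P_X(C\ne C^*)\le\vartheta/(4N)$. Then $P_X(C=1)\le2/N$, and at least $\vartheta/(4N)$ of this mass lies in layer $J$. At most $8/\vartheta=o(N)$ layers have this property.

The average risk is thus $\gtrsim\vartheta/N\gtrsim n^{-2\delta}(ns)^{-1/(2+\rho)}$. ∎

### A.4 Proof of Theorem 2

Write $L=\log n$. We prove the following statement.

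**Proposition 1.** *Let $1/n\le\epsilon\le1$ and $s_0\ge\epsilon^{-\rho}$. There is an online learner with $\tilde O(s_0)$ bits that reads*
$$\tilde O\big(\epsilon^{-1-\rho}+\epsilon^{-2-\rho}s_0^{-1}+\epsilon^{-d-1}s_0^{-d}\big)$$
*observations and has expected excess risk $O(L^2\epsilon)$, uniformly over $\mathcal P$.*

Theorem 2 follows by taking $s_0=s/L^{c'}$ and $\epsilon=L^{c''}\mathcal R(n,s)$, where first $c'$ and then $c''$ is chosen large. If this $\epsilon$ exceeds one, the theorem is trivial.

*Proof.* Let $h$ and $h_0$ be the largest powers of two not exceeding $\epsilon^{1/\alpha}$ and $\min\{\epsilon^{1/\alpha},s_0\epsilon\}$, respectively. Put $w_0=\epsilon h_0^m$. A *pixel* is a dyadic cube with side in $(\epsilon/2,\epsilon]$. All sets used by the learner are unions of pixels, so an observation can be stored in $O(L)$ bits.

We use $n^{O(1)}$ concentration bounds below, each of which fails with conditional probability at most $e^{-cL^2}$. We argue on the event that all of them hold. If the learner exceeds its resources, it outputs a constant.

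*Step 1: Local rules.* Let $\Gamma$ be the union of the $KT$ graphs defining $C^*$. They are Lipschitz, so $\Gamma$ meets $O(\ell^{-m})$ dyadic cubes of side $\ell$. On a cube that misses $\Gamma$, the classifier $C^*$ is constant.

A *rule* on a cube $Q$ is a map $Q\to\{-1,0,1\}$ that is constant on pixels. It is *sound* if it agrees with $C^*$ wherever it is nonzero. For every dyadic $Q$ of side $\ell\ge h_0$, there is a family $\mathcal G_Q$ of $n^{O(1)}$ rules with the following properties.

- It contains the constants $\pm1$.
- For every $C^*$, it contains a sound rule.
- Each member vanishes on a set of volume $O(\ell^m(\ell^\alpha+\epsilon))$.

To construct a sound rule, replace each boundary function by its Taylor polynomial on $Q$, with coefficients rounded to multiples of $\epsilon$. The error is at most $c(\ell^\alpha+\epsilon)$. Assign $0$ to each pixel that comes within this distance of a polynomial graph. On the other pixels, use the classifier defined by the polynomials. These graphs have bounded Lipschitz constants, which gives the volume bound. Letting the coordinate directions and the bounded, rounded coefficients vary gives $\mathcal G_Q$.

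*Step 2: Stages.* The learner runs through the scales $\ell=1,1/2,\dots,h$. Stage $\ell$ starts with an undecided region $\Omega$ of volume $O(\ell^\alpha)$, contained in $O(\ell^{-m})$ *active* cubes of side $\ell$. Initially, $\Omega=[0,1]^d$.

Each active cube $Q$ has a list of surviving rules, initially $\mathcal G_Q$. Its *committee* is a single surviving constant $\pm1$ if there is one, and the whole list otherwise. The vote $\hat C(\mathbf x)$ is a sign taken at $\mathbf x$ by at least a third of the committee, with ties resolved as $1$. The vote is $0$ if there is no such sign. At the end of the stage, the nonzero votes on $\Omega$ become final, and $\Omega$ is replaced by $\Omega\cap\{\hat C=0\}$.

We will see that no sound rule is removed. A cube with a zero vote must therefore meet $\Gamma$. By Markov's inequality, its zero votes occupy volume $O(\ell^{m+\alpha})$. Taking the children of these cubes as the next active cubes preserves the stated bounds, with constants independent of the stage. After the last stage, $\Omega$ has volume $O(\epsilon)$ and is labeled arbitrarily.

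*Step 3: Tests.* A *test* is specified by a set $U\subset Q$ and a sign $a$. It collects the next $\lceil L^2\rceil$ observations in $U$. It *refutes* a rule $g$ if the average of $ay\,\mathbf 1\{g(\mathbf x)=a\}$ over them is at most $-c_0/24$. For a sound rule this variable has nonnegative mean, so Hoeffding's inequality shows that no sound rule is refuted.

A test *succeeds* if it refutes at least a fifth of the committee. A completed test succeeds whenever
$$\hat C=a\text{ on }U\quad\text{and}\quad P_X(C^*=a\mid U)\le c_0/24.\tag{A.6}$$
Indeed, $P_X(g=a\mid U)$ has committee average at least $1/3$, so it is at least $1/6$ for at least a fifth of the committee. For those rules, the mean of the test variable is at most $-c_0/6+2c_0/24=-c_0/12$, and Hoeffding's inequality applies again.

A stage consists of *rounds*, during each of which the votes are fixed. For each $Q$, the learner stores the first successful test of the round. It removes the rules refuted by that test when the round ends. If no test succeeds, $Q$ is *frozen* for the rest of the stage.

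The lists have polynomial size and never become empty, so all cubes are frozen after $O(L)$ rounds. The stored tests determine all lists and votes. Over all stages, they occupy $\tilde O(h^{-m})=\tilde O(s_0)$ bits.

*Step 4: Choosing the tests.* Consider all pairs $(I,w)$ in which $I$ is a dyadic cube of side at least $h_0$ inside an unfrozen active cube, and $w\in[Lw_0,1]$ is a power of two. In each round, the learner uses its seed to select each pair independently with probability
$$\min\{1,\ L^2w/(\epsilon\ell^m)\}.$$
A selected pair watches $2\tau_w$ consecutive observations, where $\tau_w=\lceil L^3/w\rceil$.

If $I$ has side $h_0$, the observations in $I\cap\Omega$ from the first half are stored. Let $\hat g$ minimize the number of errors on them over $\mathcal G_I$, with the value $0$ read as $1$. Put $\Delta(g)=P_X(I\cap\Omega\cap\{g\ne C^*\})$. The excess loss of $g$ restricted to $I\cap\Omega$ has second moment $\Delta(g)$ and mean between $c_0\Delta(g)$ and $\Delta(g)$. Bernstein's inequality and Step 1 therefore give
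$$\Delta(\hat g)\lesssim\min_g\Delta(g)+L^2/\tau_w\lesssim w_0+w/L\lesssim w/L.\tag{A.7}$$

During the second half, for both signs $a$, the pair runs the test on $I\cap\Omega\cap\{\hat C=a\}$. If $\hat g$ was computed, it also runs the test on the intersection of this set with $\{\hat g=-a\}$. Unfinished tests are discarded.

*Step 5: The error.* Call $I$ *simple* if it misses $\Gamma$ or has side $h_0$. Let $e(I)=P_X(I\cap\Omega\cap\{\hat C=-C^*\})$.

Suppose that $(I,w)$ is selected, $I$ is simple, and $e(I)\ge w$. By the constancy of $C^*$ on $I$ or by (A.7), one of its tests has
$$P_X(U)\ge w/3,\qquad P_X(U\cap\{C^*=a\})=O(w/L).$$
This test finishes in time and satisfies (A.6), so it succeeds.

Partition the active cubes into maximal simple dyadic subcubes. Each is either active or a child of a cube meeting $\Gamma$, so there are $O(h_0^{-m})$ of them. Those with $e(I)<2Lw_0$ contribute $O(L\epsilon)$ in total.

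Now consider the round in which $Q$ is frozen. For each $w$, fewer than $\epsilon\ell^m/w$ cubes of its partition have $e(I)\in[w,2w)$. Otherwise one of them would have been selected, except with probability $e^{-L^2}$. The remaining cubes in $Q$ thus contribute $O(L\epsilon\ell^m)$. Summing over active cubes and stages gives a total error of $O(L^2\epsilon)$.

*Step 6: Time and memory.* Give a cube $I$ the weight $k_I=1+\operatorname{vol}(I\cap\Omega)/w_0$ if its side is $h_0$, and $k_I=1$ otherwise. By (D), a selected pair needs $\tilde O(k_I)$ bits. We have $k_I\le1+h_0/\epsilon\le2s_0$ and
$$\sum_Ik_I\lesssim\ell h_0^{-d}+\frac{\ell^\alpha}{w_0}
=\ell^mh_0^{-m}\Big(\frac{\ell^{1-m}}{h_0}+\frac{\ell^{\alpha-m}}\epsilon\Big)
\lesssim\ell^mh_0^{-m}\big(s_0+\epsilon^{-1}\big).$$
The last inequality uses $h\le\ell\le1$, $h^\alpha\asymp\epsilon$, $h^{-m}\lesssim s_0$ and $h_0\asymp\min\{h,s_0\epsilon\}$.

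By Bernstein's inequality, the selected pairs with a given $w$ have total weight $\tilde O\big(s_0+(w/w_0)(s_0+\epsilon^{-1})\big)$. Divide them greedily into groups of weight at most $4s_0$. Run the groups one after another, with the pairs of a group running simultaneously. The schedule can be recomputed from the seed and the stored tests.

This uses $\tilde O(s_0)$ bits and $\tilde O\big(w_0^{-1}(1+(s_0\epsilon)^{-1})\big)$ observations. There are only $O(L^3)$ combinations of stage, round and $w$. Substituting the two possible orders of $h_0$ gives the stated sample size. ∎

### A.5 Proof of Theorem 3

Put $\bar s=ps+3\log n$ and define $\xi$ by
$$\xi^{\gamma+d}=n^{-1-4\delta}/(p\bar s^{\,d}).\tag{A.8}$$
It suffices to prove that the risk is $\gtrsim\xi^\gamma$.

**The distributions.** Let $G=\{x_1\le1/4\}$, $G'=\{x_1\ge3/4,\ x_d\le1/4\}$ and $\lambda=\xi^{\gamma-1}$. Define $P_0$ as follows. With probability $\lambda$, the input is uniform on $G$ and its label is $1$ with probability $1/4$. Otherwise, the input is uniform on $G'$ and its label is $-1$.

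Choose bounded functions $\chi_1,\chi_{-1}$, supported in an interval $[-c_2,c_2]$, with the following properties.

- On $[-1,4]$ both equal $-1$, except that $\chi_1=0$ on $[1,2]$.
- Outside $[-1,4]$, we have $|\chi_y|\le1/5$.
- $\int t^j\chi_y(t)\,dt=0$ for $0\le j<d$.

To obtain the last property, add $c_2^{-1}g(t/c_2)$ on $[c_2/2,c_2]$, where $g$ is the polynomial of degree less than $d$ that cancels the moments. Its coefficients stay bounded as $c_2\to\infty$, so the second property holds for a large constant $c_2$.

Let $\theta=(\mathbf a,b)$ have the uniform law $\pi$ on $(\mathbf e_1+[0,1/(8d)]^m)\times[1/8,1/4]$, where $\mathbf e_1$ is the first unit vector. Set
$$\ell_\theta(\mathbf x)=x_d-\mathbf a\cdot\mathbf x_{-d}-b,\qquad f_\theta(\mathbf x,y)=\mathbf 1_G(\mathbf x)\chi_y(\ell_\theta(\mathbf x)/\xi),\qquad dP_\theta=(1+f_\theta)\,dP_0.$$
Then $0\le1+f_\theta\le2$, and $f_\theta$ vanishes outside the tube $\mathcal T_\theta=G\cap\{|\ell_\theta|\le c_2\xi\}$. For large $n$, this tube avoids the faces $x_d=0$ and $x_d=1$. Integration in $x_d$ gives $\mathrm E_0f_\theta=0$, so $P_\theta$ is a probability measure.

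Under $P_\theta$, we have $\eta=1$ on $G\cap\{\xi\le\ell_\theta\le2\xi\}$, which has mass $\xi^\gamma/4$. The rest of $\{-\xi\le\ell_\theta\le4\xi\}$ has no mass, and $\eta\le1/3$ elsewhere. Thus (B) holds with the positive class $\{0\le\ell_\theta\le3\xi\}$. This set is a piece, as one sees by solving the first inequality for $x_d$ and the second for $x_1$. The input density is at most $16$, so (D) holds.

Since $\|\nabla\ell_\theta\|_2\le2$, there is no mass at distance less than $\xi/2$ from the boundary. For $\xi/2\le t\le1/8$, the mass within distance $t$ is at most $10\lambda t\le5(2t)^\gamma$. Hence $P_\theta\in\mathcal P_\gamma$.

For $d$ inputs, let $\Delta$ be the absolute determinant of the matrix with rows $(1,\mathbf x_{-d})$. Call these inputs *$\tau$-spread* if $\Delta\ge n^{-\delta}/(\tau\xi^\gamma)$. Let $k=d+\lceil(d+6)/\delta\rceil$.

**Lemma 3.** *The following statements hold for $1\le\tau\le n$.*

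*(a) There is $\sigma^2\asymp\xi^{\gamma+d}$ such that $\mathrm E_0\big(\int\psi f_\theta\,d\pi\big)^2\le\sigma^2\int\psi^2d\pi$ for all $\psi\in L^2(\pi)$.*

*(b) A fixed $\tau$-spread tuple lies in $\mathcal T_\theta$ with $\pi$-probability $O(\tau n^\delta\xi^{\gamma+d})$.*

*(c) Draw $\tau$ observations from $P_\theta$. With probability $1-O(n^{-6})$, every $k$ of them that lie in $\mathcal T_\theta$ include a $\tau$-spread tuple.*

*Proof.* (a) Let $\Psi$ be $\psi$ times the density of $\pi$, and let $F(\mathbf x)=\int\Psi(\theta)\chi_y(\ell_\theta(\mathbf x)/\xi)\,d\theta$. The Fourier transform of $F$ in $x_d$ is $\xi\hat\chi_y(\xi\zeta)\hat\Psi(\zeta\mathbf x_{-d},\zeta)$. The vanishing moments give $|\hat\chi_y(\zeta)|^2\lesssim\min\{1,|\zeta|^{2d}\}\le|\zeta|^m$. By Plancherel's theorem and the substitution $\mathbf x_{-d}\mapsto\zeta\mathbf x_{-d}$,
$$\int_{\mathbb R^d}F^2\lesssim\sup_{\zeta\ne0}\frac{\xi^2|\hat\chi_y(\xi\zeta)|^2}{|\zeta|^m}\int\Psi^2\lesssim\xi^{d+1}\int\psi^2d\pi.$$
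Multiplying by the density $4\lambda$ on $G$ proves (a).

(b) The map from $\theta$ to the $d$ values of $\ell_\theta$ is affine with absolute determinant $\Delta$. The probability is therefore $O(\xi^d/\Delta)$.

(c) Suppose that $k$ inputs contain no spread tuple, and choose $d$ of them that maximize $\Delta$. Almost surely $\Delta>0$. By Cramer's rule, the projections $\mathbf x_{-d}$ of the other inputs have barycentric coordinates in $[-1,1]$ with respect to this tuple. They therefore lie in a set of volume at most $2^m\Delta$ determined by the tuple.

The part of $\mathcal T_\theta$ above this set has probability $O(\xi^\gamma\Delta)=O(n^{-\delta}/\tau)$. A union bound over the indices gives $O(\tau^dn^{-\delta(k-d)})=O(n^{-6})$. ∎

**Exceptional intervals.** Let $\beta=\lceil n^\delta\rceil$ and $D=\lceil1/\delta\rceil$. A time interval $(t_0,t_1]\subset(0,n]$ is a *grid interval* if, for some $1\le j\le D$, its endpoints are multiples of $\beta^{j-1}$ and its length is at most $\beta^j$. The grid intervals have total length at most $Dn\beta^2$. By rounding its endpoints inward to multiples of successive powers of $\beta$, we can split any interval into at most $2D$ grid intervals.

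Fix $i\le p$. Let $V_t$ list the states of passes $1,\dots,i$ after $t$ observations of each pass. The observations in an interval $I$ carry any initial list $u$, whether or not it occurs in the actual run, to a final list. Write $u\to v$ for the event that this final list is $v$, and $P_I(u,v)$ for its probability under $P_0$.

Let $A_0=12\cdot2^k$. For each $\theta$, we define exceptional grid intervals by induction on their length. A run on $I$ is *clean* if no grid interval contained in $I$ is exceptional. It is *nearly clean* if no grid interval properly contained in $I$ is exceptional. Put
$$Q_I^\theta(u,v)=P_\theta(u\to v\text{ and the run is nearly clean}).$$
A grid interval $I$, traversed from $u$ to $v$, is *exceptional* if $Q_I^\theta(u,v)>A_0P_I(u,v)$.

Splitting an arbitrary interval into grid intervals and summing over the intermediate lists gives
$$P_\theta(u\to v\text{ and the run on }I\text{ is clean})\le A\,P_I(u,v),\qquad A=A_0^{2D}.\tag{A.9}$$
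Applying (A.9) to all but the last observation also gives $Q_I^\theta\le2AP_I$.

**Lemma 4.** *Let $\theta\sim\pi$ and draw the data from $P_\theta$. With probability $1-o(1)$, the actual run is clean on $(0,n]$ for every $i\le p$.*

*Proof.* If there is an exception, choose one with the smallest $i$, then the smallest right endpoint, and then the smallest length. Fix $i$ and a grid interval $I=(t_0,t_1]$ of length $\tau$. We bound the probability that $(i,I)$ is chosen.

*Step 1: Removing the observations outside $I$.* Let $u_0$ be a list whose first entry is the initial state of the learner. The actual run has $(V_0,V_{t_0},V_{t_1})=(u_0,u,v)$ exactly when three events occur.

- On $(0,t_0]$, we have $u_0\to u$.
- On $I$, we have $u\to v$.
- On $(t_1,n]$, the first $i-1$ entries of $v$ are carried to the last $i-1$ entries of $u_0$.

These events involve disjoint sets of observations, and the third is vacuous if $i=1$. Let $\Xi(u,v)$ be the product of the $P_0$-probabilities of the first and third events, summed over $u_0$. The data determine a unique actual run. Hence, for every value of the observations in $I$,
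$$\sum_{u,v}\Xi(u,v)\mathbf 1\{u\to v\}=1.\tag{A.10}$$

If $(i,I)$ is chosen, the first of the three runs is clean and the second is nearly clean. The third is clean because it involves only $i-1$ passes. By (A.9), the probability of this choice is at most
$$A^2\sum_{u,v}\Xi(u,v)\int_{S_{u,v}}Q_I^\theta(u,v)\,d\pi,\tag{A.11}$$
where $S_{u,v}=\{\theta:Q_I^\theta(u,v)>A_0P_I(u,v)\}$.

By (A.10) and $Q_I^\theta\le2AP_I$, the pairs with $\pi(S_{u,v})\le A^2\tau\bar s\sigma^2$ contribute $O(\tau\bar s\sigma^2)$. There are at most $4^{ps}\le e^{2\bar s}$ pairs, and (A.10) gives $\Xi(u,v)\le1$ whenever $P_I(u,v)>0$. The pairs with $P_I(u,v)\le e^{-4\bar s}$ therefore contribute $O(n^{-6})$.

*Step 2: Flagging influential observations.* Fix one of the remaining pairs, write $S=S_{u,v}$, and run the lists on $I$ from $u$ under $P_0$. We define flags and weights recursively.

Let $W_t^\theta$ be the product of $1+f_\theta(z_l)$ over $t_0<l\le t$, with an extra factor $1/2$ for each flagged observation in $\mathcal T_\theta$. Set it to zero if a grid interval other than $I$, contained in $(t_0,t]$, is exceptional. Put
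$$\Lambda_t^\theta=\mathrm E_0[W_t^\theta\mid V_t],\qquad Z_t=\frac1{\pi(S)}\int_S\Lambda_t^\theta\,d\pi,\qquad U_t=\frac1{\pi(S)}\int_S\Lambda_{t-1}^\theta f_\theta(z_t)\,d\pi.$$
Observation $t$ is *flagged* if $U_t>1/\bar s$. For the fixed pair $(u,v)$, this flag is a function of $t$, $V_{t-1}$ and $z_t$. It does not depend on $\theta$.

By (A.9), $\Lambda_{t-1}^\theta\le A$. Given the past, $U_t$ has mean zero, and Lemma 3(a) bounds its second moment by
$$A^2\sigma^2/\pi(S)\le1/(\tau\bar s).$$
Each flag thus has conditional probability at most $\bar s/\tau$. The number $F_{u,v}$ of flags satisfies $\mathrm E_02^{F_{u,v}}\le e^{\bar s}$. Its maximum $F$ over the remaining pairs satisfies $\mathrm E_02^F\le e^{3\bar s}$, and hence
$$\mathrm E_0F^d\lesssim\bar s^{\,d}.\tag{A.12}$$

A flagged observation increases no weight. Since $V_t$ is a function of $(V_{t-1},z_t)$, it follows that
$$Z_t\le\mathrm E_0\big[Z_{t-1}+U_t\mathbf 1\{U_t\le1/\bar s\}\ \big|\ V_t\big].$$
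The truncated increment has nonpositive mean given the past. Jensen's inequality and $e^x\le1+x+x^2$ for $x\le1$ yield
$$\mathrm E_0e^{\bar sZ_t}\le(1+\bar s/\tau)\,\mathrm E_0e^{\bar sZ_{t-1}}.$$
As $Z_{t_0}=1$, we obtain $\mathrm E_0e^{\bar sZ_{t_1}}\le e^{2\bar s}$. The variable $Z_{t_1}$ is constant on $\{u\to v\}$, an event of probability greater than $e^{-4\bar s}$. Its value there is therefore at most $6$.

Consequently, runs with fewer than $k$ flagged observations in $\mathcal T_\theta$ contribute at most $6\cdot2^k\pi(S)P_I(u,v)$ to $\int_SQ_I^\theta\,d\pi$. By the definitions of $S$ and $A_0$, this is at most half of the integral. Thus
$$\int_SQ_I^\theta(u,v)\,d\pi\le2\int P_\theta\big(u\to v,\text{ nearly clean, at least }k\text{ flags in }\mathcal T_\theta\big)\,d\pi.\tag{A.13}$$

*Step 3: Few tubes contain many flagged observations.* By (A.10), failure of the event in Lemma 3(c) contributes $O(n^{-6})$ to (A.11). Otherwise, the event in (A.13) supplies $d$ times whose observations are flagged, $\tau$-spread and in $\mathcal T_\theta$.

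Fix these times. These three properties and the event $u\to v$ depend only on the $d$ observations, the lists just before them, and the final list. A nearly clean run is clean on each of the $d+1$ gaps that these times leave in $I$. Apply (A.9) on each gap and $1+f_\theta\le2$ at each of the $d$ times. This replaces $P_\theta$ by $P_0$, and removes the cleanliness requirement, at the cost of a factor $2^dA^{d+1}$.

Now only membership in $\mathcal T_\theta$ depends on $\theta$. Integrating by Lemma 3(b) and summing over the times bounds this part of (A.13) by
$$O\big(\tau n^\delta\xi^{\gamma+d}\big)\,\mathrm E_0\big[F^d\,\mathbf 1\{u\to v\}\big].$$
Together with (A.10) and (A.12), this shows that (A.11) is $O(\tau n^\delta\bar s^{\,d}\xi^{\gamma+d}+n^{-6})$.

Finally, sum over $i\le p$ and the at most $n^2$ grid intervals. By (A.8), the result is
$$O\big(pn^{1+3\delta}\bar s^{\,d}\xi^{\gamma+d}+n^{-3}\big)=o(1).$$
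This proves the lemma. ∎

**Completion of the proof.** Call a classifier $C$ *accurate for $\theta$* if it differs from the Bayes classifier on a set of $P_\theta$-probability at most $\xi^\gamma/8$. In that case, $G\cap\{C=1\}$ has volume $O(\xi)$ and meets $\mathcal T_\theta$ in volume at least $\xi/8$. Each point lies in $\mathcal T_\theta$ with $\pi$-probability $O(\xi)$. By Markov's inequality, a fixed $C$ is accurate for a set of $\theta$ of $\pi$-measure $O(\xi)$.

Apply (A.9) with $i=p$ and $I=(0,n]$, and sum over the possible states at the ends of the $p$ passes. The corresponding $P_0$-probabilities sum to one, and the last state determines $\hat C$. The probability that the run is clean and $\hat C$ is accurate is therefore $O(A\xi)=o(1)$.

By Lemma 4, $\hat C$ is inaccurate with probability $1-o(1)$. Its average excess risk is $\gtrsim\xi^\gamma$, and (A.8) gives the theorem. ∎
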